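\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\def\bn{{\mathbb N}}
\def\br{{\mathbb R}}
\def\bz{{\mathbb Z}}
\def\1{\mathbf{1}}

\begin{document}

\begin{center}
{\Large {\bf On unequal weights as a substitute for uniform convexity in the
iteration of two commuting total asymptotically nonexpansive mappings of a
compact convex set}}\\[1cm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $T_1,T_2$ be commuting continuous total asymptotically nonexpansive
self-mappings, with summable error sequences, of a compact convex subset of a
Banach space. We prove that the process
$x_{n+1}=\alpha_0x_n+\alpha_1T_1^nx_n+\alpha_2T_2^nx_n$, with constant positive
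weights of sum one, converges strongly to a common fixed point for all such pairs
in all Banach spaces if and only if $\alpha_1\neq\alpha_2$. A corresponding result
holds for a two-step process of Mukhamedov and Saburov. Equal weights work in
every superreflexive space. For asymptotically regular pairs they work exactly in
the spaces which are not flat. For $m$ such mappings, all asymptotically regular,
the analogous one-step process converges in every Banach space if
$\prod_{k=1}^m\alpha_k/(\alpha_k+\dots+\alpha_m)>1/2$. It can fail unless each of
$\alpha_1,\dots,\alpha_m$, arranged in decreasing order, exceeds the sum of those
which follow.
\vskip 0.3cm \noindent {\it Mathematics Subject Classification}: 47H09; 47H10;
47J26; 46B20
\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space, $K$ is a nonempty convex subset of
$X$, and $F(T)$ is the fixed point set of a mapping $T:K\to K$. We use the
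following notions.

\begin{definition}
A mapping $T:K\to K$ is called:
\begin{itemize}
\item[(i)] nonexpansive, if it is $1$-Lipschitz;
\item[(ii)] total asymptotically nonexpansive, if
\begin{equation}\label{tan}
\|T^nx-T^ny\|\le\|x-y\|+\mu_n\phi(\|x-y\|)+\lambda_n,\qquad x,y\in K,\ n\ge1,
\end{equation}
where $\mu_n,\lambda_n\ge0$ tend to zero and $\phi:\br^+\to\br^+$ is continuous
and strictly increasing with $\phi(0)=0$;
\item[(iii)] asymptotically regular, if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in K$.
\end{itemize}
\end{definition}

Class (ii) is due to Alber, Chidume and Zegeye \cite{ACZ}. It contains the
asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}. Since the work
of Schu \cite{Schu}, fixed points of such mappings have been approximated by
averaging $x_n$ with $T^nx_n$. For a finite family, Chidume and Ofoedu
\cite{CO,CO2} averaged $x_n$ with all of $T_1^nx_n,\dots,T_m^nx_n$ at once.
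Mukhamedov and Saburov \cite{MS} added an inner step built from auxiliary mappings
$I_1,\dots,I_m$. They proved strong convergence in uniformly convex spaces, their
main hypotheses being a common fixed point, summable errors, weights bounded away
from zero and compactness of one of the mappings.

These proofs rest on one geometric fact: if a convex combination of vectors of a
ball, with weights bounded away from zero, nearly reaches the sphere, then the
vectors nearly coincide \cite[Lemma 3.2]{MS}. Under compactness, strict convexity
can serve the same purpose, as in Kim's theorem \cite{Kim} for one mapping. Strict
convexity is also the hypothesis of Bruck's lemma \cite{Bruck} on the fixed points
of an average of nonexpansive mappings. All this excludes $\ell_1$, where the
examples of \cite{MS} are constructed, as well as $L^1$ and $C[0,1]$. For
arbitrary families the restriction cannot be avoided.

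\medskip
{\bf Example 1.} Suppose that the unit sphere of $X$ contains a segment
$[e_1,e_2]$ with $e_1\ne e_2$. On the triangle with vertices $0,e_1,e_2$ put
$T_ix=\|x\|e_i$. These mappings are nonexpansive and their only common fixed point
is $0$. An averaging process which starts on $[e_1,e_2]$ never leaves this segment.
\medskip

The mappings of Example 1 do not commute. Commuting nonexpansive self-mappings of a
compact convex set have a common fixed point in any Banach space (DeMarr
\cite{DM}), and there are processes which find one. Ishikawa \cite{I79} used nested
products of growing length. Suzuki used double Ces\`aro means \cite{S02}, and later
a Mann process whose weights are powers of a slowly varying parameter with lower
limit zero \cite{S05}. Lau, Miyake and Takahashi \cite{LMT} used asymptotically
invariant means. It is natural to ask whether the much simpler processes of
\cite{CO,MS} also need no geometry when the mappings commute. The first example one
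tries suggests that they do need it.

\medskip
{\bf Example 2.} In $L^1(\br)$ consider the arcs
$\Gamma_1=\{\1_{[0,s]}:0\le s\le1\}$ and $\Gamma_2=\{\1_{[-s,0]}:0\le s\le1\}$, and
let $K$ be the closed convex hull of their union. Put
$$
T_1u=\1_{[0,\,\dist(u,\Gamma_2)]},\qquad T_2u=\1_{[-\dist(u,\Gamma_1),\,0]}.
$$
These are nonexpansive retractions of the compact set $K$, and $T_1T_2=T_2T_1=0$.
The function $x=\frac12\1_{[-1,1]}$ is at distance $1$ from each point of
$\Gamma_1\cup\Gamma_2$. Hence $x=\frac13(x+T_1^nx+T_2^nx)$ for all $n$, although
$x$ is fixed by neither mapping.
\medskip

The aim of this paper is to show that, for two mappings, such a failure is caused
by the symmetry of the weights and disappears as soon as the symmetry is broken.

\begin{definition}
Let $K$ be compact and convex. A family of mappings $T_1,\dots,T_m:K\to K$ is
called admissible if they are continuous, commute with each other, and each of them
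satisfies \eqref{tan} with $\sum_n(\mu_n+\lambda_n)<\infty$.
\end{definition}

Since $K$ is bounded, for an admissible family there are $\eta_n\ge0$ with
\begin{equation}\label{eta}
\|T_i^nx-T_i^ny\|\le\|x-y\|+\eta_n\quad(x,y\in K,\ 1\le i\le m),\qquad
\sum_{n=1}^\infty\eta_n<\infty .
\end{equation}
We write $F=\bigcap_{i=1}^mF(T_i)$ and study the process
\begin{equation}\label{two}
\left\{\begin{array}{l}
x_1\in K,\\[1mm]
y_n=\beta_{0n}x_n+\sum\limits_{i=1}^m\beta_{in}T_i^nx_n,\\[2mm]
x_{n+1}=\alpha_{0n}x_n+\sum\limits_{i=1}^m\alpha_{in}T_i^ny_n .
\end{array}\right.
\end{equation}
We always assume that, for some $\delta>0$ and all $n$,
\begin{equation}\label{weights}
\sum_{i=0}^m\alpha_{in}=\sum_{i=0}^m\beta_{in}=1,\qquad
\alpha_{0n},\dots,\alpha_{mn},\beta_{0n}\ge\delta,\qquad
\beta_{1n},\dots,\beta_{mn}\ge0 .
\end{equation}
This is the process of \cite{MS} with $I_i=T_i$, which is singled out in the last
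remark of that paper. For $\beta_{0n}=1$ it is the process of \cite{CO}. With
constant positive weights the latter reads
\begin{equation}\label{one}
x_1\in K,\qquad x_{n+1}=\alpha_0x_n+\sum_{i=1}^m\alpha_iT_i^nx_n .
\end{equation}

Our main result is Theorem \ref{main}. For an admissible pair in an arbitrary
Banach space, the process \eqref{two} converges strongly to a point of $F$ whenever
$$
\limsup_{n\to\infty}\big(|\alpha_{1n}-\alpha_{2n}|+|\beta_{1n}-\beta_{2n}|\big)>0 .
$$
Thus $x_{n+1}=\frac16(3x_n+2T_1^nx_n+T_2^nx_n)$ finds a common fixed point of every
admissible pair, while $x_{n+1}=\frac13(x_n+T_1^nx_n+T_2^nx_n)$ does not. As far as
we know, this is new even for nonexpansive mappings. The closest earlier result is
that of Suzuki \cite{S05}, where the idea of letting one mapping outweigh the next
already appears. There the mappings are nonexpansive and the ratio of consecutive
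weights must come arbitrarily close to zero. Here any fixed imbalance is enough.

We also identify the obstruction for equal weights. A failure for an admissible
pair forces $X$ to be non-superreflexive. For asymptotically regular admissible
pairs and the process \eqref{one}, a failure is possible precisely when $X$ is flat
(Theorem \ref{regular}). So the geometry of Example 2 is necessary for such pairs,
and no failure occurs for them in $\ell_1$ or in a reflexive space.

Three mappings behave differently. With equal weights, \eqref{one} can fail in
$\ell_1$, and in every infinite-dimensional space after a renorming (Theorem
\ref{negative}). Conditions which ensure convergence for any $m$ are given in
Theorems \ref{regular} and \ref{many}. For $m\ge3$ our necessary and our sufficient
conditions on the weights do not coincide.

The proof of the main result has two ingredients. First, we follow the distances
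from $x_n$ to all points of a compact set on which the mappings act isometrically.
The isometric action on limit sets is classical \cite{DS}, and averaging over it is
in the spirit of \cite{S02,LMT}. Second, we construct a single path which
approaches at unit speed all the recent limiting values of $T_1^n$ along the
process (Lemma \ref{stem}). If these values carry more than half of the total
weight, the path comes too close to the iterates.

\section{Preliminaries}

We shall use three known results.

\begin{lemma}\label{TX}\cite{TX}
If $a_n,c_n\ge0$, $a_{n+1}\le a_n+c_n$ and $\sum_nc_n<\infty$, then $\{a_n\}$
converges.
\end{lemma}

\begin{lemma}\label{Ish}\cite{I76}
Let $V$ be a nonexpansive self-mapping of a compact convex subset of a Banach
space, and let $0<\alpha<1$. Then every sequence
$z_{n+1}=\alpha z_n+(1-\alpha)Vz_n$ in this set converges to a fixed point of $V$.
\end{lemma}

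Recall that a space is superreflexive if and only if it has an equivalent uniformly
convex norm. The next lemma concerns the given norm, which need not be strictly
convex.

\begin{lemma}\label{James}\cite{JS}, \cite[Chapter 11]{P}
If $X$ is superreflexive, then there are an integer $r\ge2$ and $\theta<1$ such
that any vectors $e_1,\dots,e_r$ of the unit ball satisfy
$$
\min_{1\le k\le r}\|e_1+\dots+e_k-e_{k+1}-\dots-e_r\|\le\theta r .
$$
\end{lemma}

Following Harrell and Karlovitz \cite{HK}, we call $X$ {\it flat} if there is a
$1$-Lipschitz curve $c$ from $[0,2]$ into the unit sphere with $c(2)=-c(0)$. The
spaces $L^1[0,1]$ and $C[0,1]$ are flat. Spaces with the Radon--Nikod\'ym property,
such as $\ell_1$ and all reflexive spaces, are not. Indeed, extend $c$ to $\br$ by
$c(s+2)=-c(s)$. A functional $\varphi$ of norm one with $\varphi(c(s))=1$ satisfies
$\varphi(c(s+h))=1-|h|$ for $|h|\le2$, so $c$ is nowhere differentiable.

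For $u\ne0$ put $J(u)=\{\varphi\in X^*:\|\varphi\|=1,\ \varphi(u)=\|u\|\}$. The
norm is {\it strongly subdifferentiable} (see \cite{FP}) if, for each $u\neq0$,
\begin{equation}\label{ssd}
\|u+h\|=\|u\|+\max_{\varphi\in J(u)}\varphi(h)+o(\|h\|)\qquad(h\to0).
\end{equation}
Fr\'echet differentiable norms have this property. By Dini's theorem, so does every
norm on a finite-dimensional space.

\section{Main results}

We begin with auxiliary statements. The first one takes the place of the uniform
convexity lemma, and it holds in every normed space.

\begin{lemma}\label{half}
Let $d,t>0$, $0<\rho<1$ and $w=\rho P+(1-\rho)Q$, where $P,Q\in X$. Suppose that a
$1$-Lipschitz path $\gamma:[0,t]\to X$ satisfies
$$
\|P-\gamma(t)\|\le d-t,\qquad\|Q-\gamma(0)\|\le d,\qquad
\|w-\gamma(s)\|\ge d\quad(0\le s\le t).
$$
Then $\rho\le1/2$ and
\begin{equation}\label{bend}
\|\gamma(0)+\gamma(t)-2\gamma(s)\|\ge(4\rho-1)t\qquad(0\le s\le t).
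\end{equation}
If $\rho=1/2$, then $X$ is flat.
\end{lemma}

\begin{proof}
Put $e(s)=\rho\gamma(t)+(1-\rho)\gamma(0)-\gamma(s)$. Then
$$
w-\gamma(s)=\rho(P-\gamma(t))+(1-\rho)(Q-\gamma(0))+e(s),
$$
so $d\le d-\rho t+\|e(s)\|$, that is, $\|e(s)\|\ge\rho t$. Since
$\|e(t)\|\le(1-\rho)t$, we get $\rho\le1/2$. Now \eqref{bend} follows from
$$
\gamma(0)+\gamma(t)-2\gamma(s)=2e(s)+(1-2\rho)(\gamma(t)-\gamma(0)).
$$
The left side of \eqref{bend} is at most $s+(t-s)=t$. Hence, for $\rho=1/2$, the
curve $c(s)=\big(\gamma(0)+\gamma(t)-2\gamma(st/2)\big)/t$, $0\le s\le2$, lies on
the unit sphere. It is $1$-Lipschitz and $c(2)=-c(0)$.
\end{proof}

In the next four statements $T_1,\dots,T_m$ is an admissible family on $K$, and
$\{x_n\}$ is defined by \eqref{two}, \eqref{weights}. Let $G_i$ be the set of
limits of uniformly convergent subsequences of $\{T_i^n\}_{n\ge1}$. The following
lemma is a standard compact semigroup argument.

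\begin{lemma}\label{group}
Every subsequence of $\{T_i^n\}$ has a uniformly convergent subsequence. Moreover:
\begin{itemize}
\item[(i)] $G_i$ is a group of nonexpansive mappings under composition, and
$T_iG_i\subset G_i$. Its identity $R_i$ is a retraction of $K$ onto
$M_i:=R_i(K)$. The elements of $G_1,\dots,G_m$ commute with each other and with
$T_1,\dots,T_m$.
\item[(ii)] The set $M:=M_1\cap\dots\cap M_m$ is nonempty and compact, and
$S_m\cdots S_1(K)\subset M$ whenever $S_i\in G_i$ for all $i$.
\item[(iii)] Each $T_i$ and each $S\in G_i$ maps $M$ isometrically onto itself.
\end{itemize}
\end{lemma}

\begin{proof}
Each $T_i^n$ is uniformly continuous and $\eta_n\to0$, so \eqref{eta} shows that
$\{T_i^n\}$ is equicontinuous. The first assertion is then the Arzel\`a--Ascoli
theorem.

The elements of $G_i$ are nonexpansive by \eqref{eta}. Composition of continuous
self-mappings of $K$ is jointly continuous for uniform convergence. Hence $G_i$ is
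a semigroup, $T_iG_i\subset G_i$, and the commutation relations hold. Let
$T_i^{n_k}\to S$ and $T_i^{l_k}\to S'$. Passing to subsequences, we may assume that
$l_k-n_k\to\infty$ and $T_i^{l_k-n_k}\to S''\in G_i$. Then $SS''=S'$. A nonempty
commutative semigroup in which all such equations are solvable is a group. This
proves (i).

Since $S_i=R_iS_i$ and the factors commute, $S_m\cdots S_1(K)\subset M_i$ for each
$i$. This gives (ii). Finally, $S\in G_i$ and its inverse in $G_i$ commute with all
$R_k$, so they map $M$ into itself. On $M$ they are mutually inverse and
nonexpansive, hence isometric. Also $T_i$ agrees on $M$ with $T_iR_i\in G_i$.
\end{proof}

\begin{lemma}\label{profile}
The functions $f_n(z)=\|x_n-z\|$ converge uniformly on $M$ to a function $f$ with
$f\circ T_i=f$ for all $i$. If the number
$$
d:=\min_{z\in M}f(z)
$$
is zero, then $\{x_n\}$ converges strongly to a point of $F$.
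\end{lemma}

\begin{proof}
The isometry group of $M$ is compact. Average over its Haar measure a probability
measure which charges every point of a countable dense subset of $M$. This gives a
probability measure $\sigma$ on $M$ which has full support and is invariant under
all isometries. The operators $U_ih=h\circ(T_i|_M)^{-1}$ are positive and preserve
constants, the integral, and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ of
$L^1(\sigma)$, $L^2(\sigma)$.

By \eqref{eta}, $\|T_i^nu-z\|\le\|u-(T_i|_M)^{-n}z\|+\eta_n$ for $u\in K$ and
$z\in M$. Applying this to both lines of \eqref{two}, we obtain
\begin{equation}\label{sub}
0\le f_{n+1}\le A_nf_n+2\eta_n,
\end{equation}
where
$$
A_n=\alpha_{0n}\,\mathrm{Id}+\sum_{i=1}^m\alpha_{in}U_i^n
\Big(\beta_{0n}\,\mathrm{Id}+\sum_{k=1}^m\beta_{kn}U_k^n\Big).
$$
By Lemma \ref{TX}, the sequences $\|f_n\|_2$ and $\int f_n\,d\sigma$ converge. By
\eqref{sub}, $\|A_nf_n\|_2$ has the same limit as $\|f_n\|_2$. The operator $A_n$
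is a convex combination of isometries in which $\mathrm{Id}$ has weight at least
$\delta$ and $U_i^n$ has weight at least $\delta^2$. The Hilbert space identity
$$
\Big\|\sum_kc_kh_k\Big\|_2^2=\sum_kc_k\|h_k\|_2^2-\sum_{k<l}c_kc_l\|h_k-h_l\|_2^2
\qquad\Big(\sum_kc_k=1\Big)
$$
therefore gives
$$
\delta^3\|f_n-U_i^nf_n\|_2^2\le\|f_n\|_2^2-\|A_nf_n\|_2^2\to0 .
$$
It follows that $\|A_nf_n-f_n\|_2\to0$. The function $A_nf_n+2\eta_n-f_{n+1}$ is
nonnegative and its integral tends to zero. Hence $\|f_{n+1}-f_n\|_1\to0$, and
\begin{align*}
\|f_n-U_if_n\|_1&=\|U_i^nf_n-U_i^{n+1}f_n\|_1\\
&\le\|U_i^nf_n-f_n\|_1+2\|f_n-f_{n+1}\|_1+\|f_{n+1}-U_i^{n+1}f_{n+1}\|_1\to0 .
\end{align*}

The functions $f_n$ are uniformly bounded and $1$-Lipschitz, so they form a
relatively compact subset of $C(M)$. Let $f$ be a cluster point. Since $\sigma$ has
full support, $U_if=f$ for all $i$. Thus $A_nf=f$, and \eqref{sub} yields
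$$
\max_M(f_{n+1}-f)\le\max_M(f_n-f)+2\eta_n .
$$
As $\sum\eta_n<\infty$ and $f$ is a cluster point, we get
$\limsup_n\max_M(f_n-f)\le0$. So every cluster point $f'$ satisfies $f'\le f$, and
by symmetry $f'=f$. Therefore $f_n\to f$.

If $f(q)=0$, then also $f(T_iq)=0$. Thus $x_n\to q$ and $x_n\to T_iq$ for each $i$,
so $q\in F$.
\end{proof}

It remains to decide when $d>0$ is possible. Put
\begin{align*}
C&=\{u\in K:\ \|u-z\|\le f(z)\ \text{for all}\ z\in M\},\\
Z&=\{u\in K:\ \|u-z\|=f(z)\ \text{for all}\ z\in M\}.
\end{align*}
The set $C$ is closed and convex, and every cluster point of $\{x_n\}$ lies in $Z$.
We call $q\in M$ a {\it base point} if $f(q)=d$. All points of $C$ are within
distance $d$ of any base point. All points of $Z$ are at distance $d$ from $M$.

\begin{proposition}\label{limit}
The following assertions hold.
\begin{itemize}
\item[(i)] Each $S\in G_i$ maps $C$ into $C$ and base points to base points. If
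$u\in C$ and $Su\in Z$, then $u\in Z$ and $R_iu\in Z$.
\item[(ii)] If a point of $Z$ is a convex combination of points of $C$, then those
with positive weight belong to $Z$.
\item[(iii)] Every sequence of integers tending to infinity has a subsequence
$\{n_k\}$ such that, for all $j\in\bz$ and all $i$, the sequences
$$
x_{n_k+j},\quad y_{n_k+j},\quad T_i^{n_k+j},\quad\alpha_{i,n_k+j},\quad
\beta_{i,n_k+j}
$$
converge to limits $u_j$, $v_j$, $S_{ij}\in G_i$, $\bar\alpha_{ij}$,
$\bar\beta_{ij}$. These limits satisfy $S_{i,j+1}=T_iS_{ij}$ and
\begin{equation}\label{lim}
v_j=\bar\beta_{0j}u_j+\sum_{i=1}^m\bar\beta_{ij}S_{ij}u_j,\qquad
u_{j+1}=\bar\alpha_{0j}u_j+\sum_{i=1}^m\bar\alpha_{ij}S_{ij}v_j .
\end{equation}
The points $u_j$, $v_j$ and $R_iv_j$ belong to $Z$. If $\bar\beta_{ij}>0$, where
$i\ge1$, then $R_iu_j\in Z$.
\end{itemize}
\end{proposition}

\begin{proof}
By continuity $f\circ S=f$ on $M$. For $u\in C$ and $z\in M$ we have
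$$
\|Su-Sz\|\le\|u-z\|\le f(z)=f(Sz).
$$
Since $S(M)=M$, this shows that $Su\in C$, and that $Su\in Z$ implies $u\in Z$.
Applying the last implication to $R_iu$, for which $S(R_iu)=Su$, completes (i).
Assertion (ii) follows from the convexity of the norm.

In (iii) the subsequence is found by a diagonal argument, and \eqref{lim} is the
limit of \eqref{two}. We have $u_j\in Z$, and hence $v_j\in C$. As
$\bar\alpha_{ij}\ge\delta$, (ii) gives $S_{ij}v_j\in Z$. Then (i) gives
$v_j,R_iv_j\in Z$. The last assertion follows in the same way from the first
equation in \eqref{lim}.
\end{proof}

The points $S_{ij}u_j$ and $S_{ij}v_j$ may be spread over $M_i$, because the group
element $S_{ij}$ changes with $j$. The next lemma shows that any finite number of
them can nevertheless be approached along one path.

\begin{lemma}\label{stem}
Assume that $d>0$, and use the notation of Proposition \ref{limit}(iii). For each
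$i\in\{1,\dots,m\}$ and $N\in\bn$ there are $t>0$ and a $1$-Lipschitz path
$\gamma:[0,t]\to M_i$ such that $\gamma(0)$ is a base point and
$$
\|S_{ij}u_j-\gamma(t)\|\le d-t,\qquad\|S_{ij}v_j-\gamma(t)\|\le d-t
\qquad(|j|\le N).
$$
\end{lemma}

\begin{proof}
A {\it stem} of a set $A\subset C$ is a triple $(q,w,t)$, where $q$ is a base
point, $w\in K$, $t>0$, and
$$
\|w-q\|\le t,\qquad\|w-c\|\le d-t\quad\text{for all }c\in A.
$$
A singleton $\{c\}\subset C$ has the stem $(q,c,d)$, and a stem of $A$ is a stem of
each subset of $A$. We need two further rules.

(a) {\it If $A$ has a stem and $S\in G_i$, then $S(A)$ has a stem.} Indeed,
$(Sq,Sw,t)$ is one.

(b) {\it If $A$ has a stem and $c'=\theta c+(1-\theta)c''$, where $c\in A$,
$c''\in C$ and $0<\theta\le1$, then $A\cup\{c'\}$ has a stem.} To see this, put
$w'=\theta w+(1-\theta)q$. Then $\|w'-q\|\le\theta t$ and
$$
\|w'-c'\|\le\theta\|w-c\|+(1-\theta)\|q-c''\|\le d-\theta t .
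$$
The same estimate applies to each $e\in A$, written as $\theta e+(1-\theta)e$. So
$(q,w',\theta t)$ is a stem of $A\cup\{c'\}$.

Write $S_j=S_{ij}$ and $g=T_iR_i\in G_i$, so that $gS_j=S_{j+1}$. The weights
$\bar\beta_{0j}$, $\bar\alpha_{0j}$ and $\bar\alpha_{ij}$ in \eqref{lim} are
positive. By (b), a set with a stem therefore still has a stem after either of the
following enlargements:
\begin{itemize}
\item if it contains $u_j$, we adjoin $v_j$ and $u_{j+1}$;
\item if it contains $S_jv_j$, we adjoin $u_{j+1}$.
\end{itemize}

Put $k=-3N-1$ and
$$
E=\{u_j,v_j:\ k\le j\le N\},\qquad B=\{u_j,v_j:\ |j|\le N\}.
$$
Define
$$
A_0=S_k(E),\qquad A_{l+1}=g(A_l\cup B)\quad(0\le l\le2N).
$$
Enlarging $\{u_k\}$, we see that $E$ has a stem. By (a), so does $A_0$. Suppose
that $A_l$ has a stem and $l\le2N$. The set $A_l$ contains
$g^lS_k(E)=S_{k+l}(E)$, and hence the point $S_{k+l}v_{k+l}$. So we may adjoin
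$u_{k+l+1}$, and then all $u_j,v_j$ with $k+l+1\le j\le N$. Since $k+l+1\le-N$,
these points include $B$. Thus $A_l\cup B$ has a stem, and by (a) so does
$A_{l+1}$.

The set $A_{2N+1}$ contains $g^r(B)$ for $1\le r\le2N+1$. Consequently
$S_{-N-1}(A_{2N+1})$ contains $S_j(B)$ for all $|j|\le N$. Let $(q,w,t)$ be a stem
of $S_{-N-1}(A_{2N+1})$, and put
$$
\gamma(s)=R_i\Big(q+\frac st(w-q)\Big),\qquad0\le s\le t .
$$
The mapping $R_i$ is nonexpansive and fixes $q$, $S_ju_j$ and $S_jv_j$. Hence
$\gamma$ has the required properties.
\end{proof}

Our last auxiliary result extends the construction of Example 2.

\begin{lemma}\label{star}
Let $\Lambda$ be a finite set with at least two elements. For $i\in\Lambda$ let
$\gamma_i:[0,1]\to X$ be a $1$-Lipschitz path with $\gamma_i(0)=0$, and put
$p_i=\gamma_i(1)$. Let $x$ be a convex combination of the points $p_i$. Suppose
that
\begin{equation}\label{far}
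\|x-\gamma_i(s)\|\ge1,\qquad\|p_k-\gamma_i(s)\|\ge1
\qquad(i,k\in\Lambda,\ k\ne i,\ 0\le s\le1).
\end{equation}
Then there are commuting nonexpansive retractions $T_i$, $i\in\Lambda$, of a
compact convex set $K\ni x$ such that $T_i^nx=p_i$ for all $n\ge1$, and $x$ is not
a common fixed point.
\end{lemma}

\begin{proof}
Let $K$ be the closed convex hull of the paths, which is compact by Mazur's
theorem. Put
$$
Y_i=\bigcup_{k\ne i}\gamma_k([0,1]),\qquad
T_iu=\gamma_i\big(\min\{1,\dist(u,Y_i)\}\big).
$$
The mappings $T_i$ are nonexpansive, and $T_iT_k=0$ for $i\ne k$. Thus they commute
and have no common fixed point other than $0$, whereas $\|x\|\ge1$. Since
$0\in Y_i$, we have $\dist(\gamma_i(s),Y_i)\le s$. By \eqref{far}, this distance is
at least $1-\|p_i-\gamma_i(s)\|\ge s$. So $T_i$ is a retraction onto
$\gamma_i([0,1])$. Finally, $T_ix=p_i$ by \eqref{far}.
\end{proof}

We can now prove the main theorem.

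\begin{theorem}\label{main}
Let $X$ be a real Banach space, let $m=2$, and let the weights satisfy
\eqref{weights}. Suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\limsup\limits_{n\to\infty}
\big(|\alpha_{1n}-\alpha_{2n}|+|\beta_{1n}-\beta_{2n}|\big)>0$;
\item[(ii)] $X$ is superreflexive.
\end{itemize}
Then, for every admissible pair $T_1,T_2$ on a compact convex set $K\subset X$ and
every $x_1\in K$, the sequence \eqref{two} converges strongly to a common fixed
point of $T_1$ and $T_2$.

If $X$ is flat and $\alpha_{1n}=\alpha_{2n}$, $\beta_{1n}=\beta_{2n}$ for all $n$,
then this conclusion fails for some pair of commuting nonexpansive retractions. In
particular, for constant weights the conclusion holds in all Banach spaces if and
only if $(\alpha_1,\beta_1)\ne(\alpha_2,\beta_2)$.
\end{theorem}

\begin{proof}
By Lemma \ref{profile} it suffices to assume that $d>0$ and to show that both (i)
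and (ii) fail. Take any limiting system from Proposition \ref{limit}(iii).

If $R_2w\in Z$ and $z\in M_1$, then $R_2z\in M$, and so
$\|w-z\|\ge\|R_2w-R_2z\|\ge d$. Proposition \ref{limit}(iii) therefore gives
\begin{equation}\label{avoid}
\dist(v_j,M_1)\ge d\ \text{ for all }j,\qquad
\dist(u_j,M_1)\ge d\ \text{ if }\bar\beta_{2j}>0 .
\end{equation}

Since $\bar\alpha_{0j}\le1-2\delta$, we can iterate \eqref{lim} backwards. This
expresses $u_j$ as the countable convex combination
$$
u_j=\sum_{k<j}\Big(\prod_{k<l<j}\bar\alpha_{0l}\Big)
\big(\bar\alpha_{1k}S_{1k}v_k+\bar\alpha_{2k}S_{2k}v_k\big).
$$
Substituting it in \eqref{lim} gives a similar expansion of $v_j$. Let $\rho_j$ and
$\rho_j'$ be the total weights of the terms of the form $S_{1k}v_k$ or $S_{1k}u_k$
in the expansions of $u_j$ and $v_j$, respectively. They are positive, and
\begin{equation}\label{rho}
\rho_{j+1}=\bar\alpha_{0j}\rho_j+\bar\alpha_{1j},\qquad
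\rho_j'=\bar\beta_{0j}\rho_j+\bar\beta_{1j}.
\end{equation}

Fix $j$ and $0<\rho<\rho_j'$. Finitely many of these terms of $v_j$ have total
weight at least $\rho$. Hence $v_j=\rho P+(1-\rho)Q$, where $Q\in C$ and, for some
$N$, the point $P$ is a convex combination of the points $S_{1k}u_k$, $S_{1k}v_k$
with $|k|\le N$. Lemma \ref{stem} provides a $1$-Lipschitz path
$\gamma:[0,t]\to M_1$ with
$$
\|P-\gamma(t)\|\le d-t,\qquad\|Q-\gamma(0)\|\le d .
$$
In view of \eqref{avoid}, Lemma \ref{half} applies with $w=v_j$ and gives
$\rho\le1/2$. Thus $\rho_j'\le1/2$. The same argument with $w=u_j$ shows that
$\rho_j\le1/2$ whenever $\bar\beta_{2j}>0$. If $\bar\beta_{2j}=0$, then
$\bar\beta_{0j}+\bar\beta_{1j}=1$, and \eqref{rho} gives
$\rho_j\le\rho_j'\le1/2$ as well.

Interchanging $T_1$ and $T_2$, we get $1-\rho_j\le1/2$ and $1-\rho_j'\le1/2$.
Therefore $\rho_j=\rho_j'=1/2$ for all $j$. Now \eqref{rho} yields
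$\bar\alpha_{1j}=\bar\alpha_{2j}$ and $\bar\beta_{1j}=\bar\beta_{2j}$. The limiting
system can be extracted from any sequence of indices tending to infinity, so (i)
fails.

Next, for each $0<\rho<1/2$ the path constructed above satisfies \eqref{bend}.
Given $r\ge2$, consider the vectors
$$
e_k=\frac rt\Big(\gamma\Big(\frac{kt}r\Big)-\gamma\Big(\frac{(k-1)t}r\Big)\Big),
\qquad1\le k\le r .
$$
They lie in the unit ball. For $s=kt/r$, inequality \eqref{bend} becomes
$$
\|e_1+\dots+e_k-e_{k+1}-\dots-e_r\|\ge(4\rho-1)r\qquad(1\le k\le r).
$$
Since $4\rho-1$ can be arbitrarily close to $1$, Lemma \ref{James} shows that (ii)
fails. This proves the convergence statement.

Now let $X$ be flat, and let $c$ be a curve as in the definition. Put
$$
\gamma_1(s)=c(1-s)-c(1),\qquad\gamma_2(s)=c(1+s)-c(1),\qquad
x=\tfrac12(p_1+p_2)=-c(1).
$$
Then $\|x-\gamma_i(s)\|=1$. Moreover $\|p_1-p_2\|=2$ and
$\|p_i-\gamma_i(s)\|\le1$, so \eqref{far} holds. Take the retractions of Lemma
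\ref{star} and $x_1=x$. With symmetric weights we have $x_n=y_n=x$ for all $n$, and
$x\notin F$. The last assertion follows because flat spaces exist.
\end{proof}

For asymptotically regular mappings and the process \eqref{one}, we can settle the
case $m=2$ in each individual space. We can also treat any number of mappings.

\begin{theorem}\label{regular}
Let $X$ be a real Banach space, and let $\alpha_0,\dots,\alpha_m>0$ have sum one.
Consider the following statement.
\begin{itemize}
\item[$(*)$] For every admissible family of asymptotically regular mappings
$T_1,\dots,T_m$ on a compact convex set $K\subset X$ and every $x_1\in K$, the
sequence \eqref{one} converges strongly to a point of $F$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] $(*)$ holds whenever
\begin{equation}\label{product}
\prod_{k=1}^m\frac{\alpha_k}{\alpha_k+\alpha_{k+1}+\dots+\alpha_m}>\frac12\,;
\end{equation}
\item[(ii)] for $m=2$, $(*)$ holds if and only if $\alpha_1\ne\alpha_2$ or $X$ is
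not flat.
\end{itemize}
\end{theorem}

\begin{proof}
Take a family and a sequence as in $(*)$, and assume that $d>0$. Asymptotic
regularity gives $T_iR_i=R_i$. Hence $S=SR_i=R_i$ for each $S\in G_i$, that is,
$T_i^n\to R_i$ uniformly. Put
$$
\omega_i=\frac{\alpha_i}{1-\alpha_0},\qquad V=\sum_{i=1}^m\omega_iR_i .
$$
The set of cluster points of $\{x_n\}$ is nonempty, closed, and invariant under the
mapping $u\mapsto\alpha_0u+(1-\alpha_0)Vu$. By Lemma \ref{Ish} it contains a fixed
point $x$ of $V$. Thus
$$
x=\sum_{i=1}^m\omega_ip_i,\qquad p_i=R_ix .
$$
We have $x\in Z$, and $p_i\in Z$ by Proposition \ref{limit}(i),(ii).

(i) Put $z_0=x$, $z_k=R_kz_{k-1}$ and $d_k=\|x-z_k\|$. Then
$z_k\in C\cap M_1\cap\dots\cap M_k$. Since the diameter of $C$ is at most $2d$, we
have
$$
\|p_i-z_k\|\le d_k\ \ (i<k),\qquad\|p_k-z_k\|\le d_{k-1},\qquad
\|p_i-z_k\|\le2d\ \ (i>k).
$$
Inserting these bounds in $d_k\le\sum_i\omega_i\|p_i-z_k\|$, we obtain
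$$
(\omega_k+\dots+\omega_m)(2d-d_k)\ge\omega_k(2d-d_{k-1}).
$$
As $d_0=0$, condition \eqref{product} gives $2d-d_m>d$. This is impossible, because
$x\in Z$ and $z_m\in M$. So $d=0$, and Lemma \ref{profile} applies.

(ii) By Theorem \ref{main}, it remains to show that $\alpha_1=\alpha_2$ and $d>0$
force $X$ to be flat. Let $q$ be a base point and put
$$
\gamma(s)=R_1\Big(q+\frac sd(p_1-q)\Big),\qquad0\le s\le d .
$$
This is a $1$-Lipschitz path in $M_1$ from $q$ to $p_1$. Since $R_2\gamma(s)\in M$,
we have $\|x-\gamma(s)\|\ge\|p_2-R_2\gamma(s)\|\ge d$. Now apply Lemma \ref{half}
with $w=x$, $P=p_1$, $Q=p_2$, $t=d$ and $\rho=1/2$.
\end{proof}

Condition \eqref{product} holds, for instance, if $m=3$ and
$\alpha_1:\alpha_2:\alpha_3=9:3:1$. For any $m$ it holds if $\alpha_k$ is
proportional to $(2m)^{-k}$ for $1\le k\le m$. The next theorem shows that a rapid
decrease of the weights is necessary.

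\begin{theorem}\label{negative}
Let $\alpha_0>0$ and $\alpha_1\ge\dots\ge\alpha_m>0$ have sum one. Suppose that
\begin{equation}\label{balanced}
\alpha_k\le\alpha_{k+1}+\dots+\alpha_m\qquad\text{for some }1\le k<m .
\end{equation}
Then statement $(*)$ of Theorem \ref{regular} fails in $L^1(\br)$. If the
inequality in \eqref{balanced} is strict, then $(*)$ also fails in $\ell_1$, and
every infinite-dimensional Banach space has an equivalent norm for which $(*)$
fails. In all cases the mappings can be taken to be nonexpansive retractions.
\end{theorem}

\begin{proof}
Let $\Lambda=\{k,\dots,m\}$ and $\omega_i=\alpha_i/(\alpha_k+\dots+\alpha_m)$ for
$i\in\Lambda$. Then $\omega_i\le1/2$. It is enough to find paths as in Lemma
\ref{star} for which \eqref{far} holds with $x=\sum_{i\in\Lambda}\omega_ip_i$.
Indeed, take $T_i$ to be the identity for $i<k$. Then the sequence \eqref{one}
starting at $x\notin F$ is constant.

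In $L^1(\br)$ take $\gamma_i(s)=\1_{[i,i+s]}$. Then
$\|x-\gamma_i(s)\|=1+(1-2\omega_i)s$, and $\|p_j-\gamma_i(s)\|=1+s$ for $j\ne i$.

Now assume that all $\omega_i<1/2$. Choose $r\in(0,1)$ and then $N\in\bn$ such that
\begin{equation}\label{rN}
2(1-\omega_i)\,r\,(1-r^N)\ge1\qquad(i\in\Lambda).
\end{equation}
For $l\ge1$ let $\Delta_l=(r^l,r^{l-1}]$, and let $\tau_l(s)$ be the length of
$[0,s]\cap\Delta_l$. By continuity it suffices to check \eqref{far} for $s>0$.

In $\ell_1$, index the unit vectors as $e_{il}$, $i\in\Lambda$, $l\ge1$, and put
$\gamma_i(s)=\sum_l\tau_l(s)e_{il}$. These paths are $1$-Lipschitz, and again
$\|p_j-\gamma_i(s)\|=1+s$ for $j\neq i$. Let $s\in\Delta_l$. Discarding the
coordinate $(i,l)$, we get
$$
\|x-\gamma_i(s)\|\ge(1-\omega_i)+\omega_i(1-r^{l-1})+(1-\omega_i)r^l\ge1,
$$
because $(1-\omega_i)r\ge1/2>\omega_i$.

Finally, let $X$ be infinite-dimensional. It contains a normalized basic sequence,
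which we label $b$ and $e_{il}$, $i\in\Lambda$, $l\ge1$. Let $b^*,e_{il}^*\in X^*$
be uniformly bounded biorthogonal functionals. Put
$$
\gamma_i(s)=sb+\sum_l\tau_l(s)e_{il},\qquad
\varphi_{il}=b^*-2\sum_{\nu=l+1}^{l+N}e_{i\nu}^*,
$$
and define an equivalent norm by
$$
\|u\|'=\max\Big\{\tfrac12\|u\|,\ \sup_{i,l}|\varphi_{il}(u)|\Big\}.
$$
Each $\gamma_j$ is $2$-Lipschitz for the original norm, and each
$\varphi_{il}\circ\gamma_j$ is piecewise linear with slopes $\pm1$. So the paths
are $1$-Lipschitz for $\|\cdot\|'$. Let $s\in\Delta_l$ and $h=r^l(1-r^N)$. By
\eqref{rN} we have $s\le r^{l-1}\le2(1-\omega_i)h$. Consequently, for $j\ne i$,
$$
\varphi_{il}(x-\gamma_i(s))=1-s+2(1-\omega_i)h\ge1,\qquad
\varphi_{il}(p_j-\gamma_i(s))=1-s+2h\ge1 .
$$
This proves \eqref{far} for the new norm.
\end{proof}

We end with two conditions which cover any number of mappings without asymptotic
regularity. The first shows that infinite dimension is essential in Theorem
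\ref{negative}. The second is met by periodic weights which strongly favour
$T_1,\dots,T_m$ in turn.

\begin{theorem}\label{many}
Let $T_1,\dots,T_m$ be an admissible family on a compact convex subset of a real
Banach space $X$, and let the weights satisfy \eqref{weights}. Then the sequence
\eqref{two} converges strongly to a point of $F$ in each of the following cases:
\begin{itemize}
\item[(i)] the norm of $X$ is strongly subdifferentiable, for example
$\dim X<\infty$;
\item[(ii)] $\limsup\limits_{n\to\infty}
\prod\limits_{k=1}^m\alpha_{k,n+k}\,\beta_{0,n+k}>1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $d>0$ and take a limiting system from Proposition \ref{limit}(iii).
Consider the chain of points of $Z$
\begin{equation}\label{chain}
u_1,\ v_1,\ S_{11}v_1,\ u_2,\ v_2,\ S_{22}v_2,\ \dots,\ S_{mm}v_m,\ u_{m+1}.
\end{equation}
Each step $c\mapsto c'$ of the chain either applies some $S_{kk}$, or has the form
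$c'=\theta c+(1-\theta)c''$ with $c''\in C$ and $\theta=\bar\beta_{0k}$ or
$\theta=\bar\alpha_{kk}$.

(i) Let $q$ be a base point and let $w:(0,d]\to K$ be a mapping. Say that $(q,w)$
{\it approaches} $c$ if
$$
\|w(t)-q\|\le t\ \text{ for all }t,\qquad
\|w(t)-c\|\le d-t+o(t)\ \text{ as }t\to0 .
$$
In this case $(Sq,S\circ w)$ approaches $Sc$ for each $S\in G_k$. Also $(q,w)$
approaches every $c'=\theta c+(1-\theta)c''\in Z$ with $c''\in C$ and
$0<\theta\le1$. Indeed, $\|c'-q\|=d$, and each $\varphi\in J(c'-q)$ satisfies
$\varphi(c-q)=d$. Hence
$$
\varphi(q-w(t))=\varphi(c-w(t))-d\le\|c-w(t)\|-d\le-t+o(t),
$$
and the claim follows from \eqref{ssd} with $u=c'-q$ and $h=q-w(t)$.

For $w(t)=q+\frac td(u_1-q)$ the pair $(q,w)$ approaches $u_1$. Moving along
\eqref{chain}, we find that $z=S_{mm}\cdots S_{11}w(t)$ satisfies
$\|u_{m+1}-z\|<d$ for small $t$. This contradicts $z\in M$ and $u_{m+1}\in Z$.

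(ii) Choose the limiting system so that
$\prod_k\bar\alpha_{kk}\bar\beta_{0k}>1/2$. On $C\times C$ the function
$D(c,z)=2d-\|c-z\|$ is nonnegative and concave in $c$, and it satisfies
$D(Sc,Sz)\ge D(c,z)$ for $S\in G_k$. Start from $D(u_1,u_1)=2d$ and move along
\eqref{chain}. For $z=S_{mm}\cdots S_{11}u_1\in M$ this gives
$$
D(u_{m+1},z)\ge2d\prod_{k=1}^m\bar\alpha_{kk}\bar\beta_{0k}>d,
$$
which is the same contradiction.

In both cases $d=0$, and Lemma \ref{profile} completes the proof.
\end{proof}

{\bf Remark.} The convergence theorems also apply when $K$ is bounded, closed and
convex and every $T_i(K)$ is relatively compact. One restricts the mappings to the
closed convex hull of $\{x_1\}\cup\bigcup_iT_i(K)$. The existence of a common fixed
point is not assumed, and no growth condition on $\phi$ is needed. On the other
hand, the theorem of \cite{MS} for uniformly convex spaces allows unbounded
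domains, noncommuting mappings, general auxiliary mappings $I_i$ and only one
compact mapping. It is therefore not contained in ours.

\medskip
{\bf Remark.} For $m=2$ and $\alpha_1\ge\alpha_2$, condition \eqref{product} is
exactly the negation of \eqref{balanced}. For $m\ge3$ there is a gap between them,
and we have not determined the exact set of constant weights which work in all
Banach spaces. We also do not know whether asymptotic regularity can be omitted
from Theorem \ref{regular}(i) when $m\ge3$, or from Theorem \ref{regular}(ii) when
$\alpha_1=\alpha_2$ and $X$ is neither flat nor superreflexive.

\end{document}
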